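\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defn}[theo]{Definition}
\newtheorem{assumption}[theo]{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cp}{\mathcal{C}_{p,\mathcal{F}}}

\title{Exponential Inequalities with Exact Exponents for $\Cp$-Mixing Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\Cp$-mixing condition of Yuan and Dette compares the past of a process with a single future observation, and it covers many models that are not strongly mixing. For coefficients bounded by $e^{-bk^\gamma}$ and every $p\in[1,\infty]$, we prove Bernstein and Chernoff inequalities in which the confidence parameter $u$ of the independent case is replaced, essentially, by $\int_0^u((\Lambda+s/p)/b)^{1/\gamma}ds$. Here $\Lambda$ is an explicit function of the size, the semi-norm and the variance of the summands. For $p=1$ this removes the Cram\'er-type condition, the polynomial remainder and the logarithm of the sample size from the inequality of Yuan and Dette. We also construct stationary processes that attain the exponent, including its constant. In particular, for $p<\infty$ and any prescribed bounded marginal law with Cram\'er transform $I$, the worst-case probability that the empirical mean exceeds $t$ is
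\[
\exp\big\{-(1+o(1))(pb)^{1/(1+\gamma)}\big((1+1/\gamma)\,nI(t)\big)^{\gamma/(1+\gamma)}\big\}
\]
in both the moderate and the large deviation range.
\end{abstract}

\section{Introduction}

Finite sample guarantees for estimators and learning algorithms usually rest on a tail bound for a sum $S_n=\sum_{i=1}^n h(Z_i)$. Bounds that use the variance of $h(Z_i)$ are especially useful, because in nonparametric problems $h$ changes with $n$ and its variance is small. For dependent data, such bounds were obtained by \citet{MPR09,MPR11} and \citet{W10} under conditions that compare the past with whole blocks of future observations.

Less is known when only one future observation is controlled, which is the information provided by decay of correlations. For geometrically $\mathcal C$-mixing processes \citep{M06}, \citet{HS17} proved a Bernstein inequality that loses a factor $(\log n)^{2/\gamma}$. The loss was reduced to $(\log n)^{1/\gamma}$ by \citet{BZ19}, \citet{YS22} and \citet{YD}. The last paper introduces the scale of $\Cp$-mixing conditions, in which $\mathcal C$-mixing is the case $p=\infty$, and it also treats the weakest case $p=1$. There the inequality requires a Cram\'er-type condition on the characteristic function of $h(Z_i)$, and it has an additive remainder that is polynomial in $n$.

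Bounds without a variance term are available as well. For $p=\infty$ we refer to \citet{DP05} and \citet{PUW07}. For $p=1$, in the language of dynamical systems, \citet{AF19} obtained the order $\exp\{-c(nt^2)^{\gamma/(1+\gamma)}\}$, improving on \citet{AFLV11}. See \citet{AMM26} for maximal large deviations.

The present paper determines the exponent under geometric $\Cp$-mixing. The condition is recalled in Section \ref{sec2}. First, in Section \ref{sec31}, we prove a Bernstein inequality for all $p\in[1,\infty]$ and all sample sizes. It has no additive remainder and needs no condition on characteristic functions. Second, in Section \ref{sec32}, we prove the corresponding Chernoff bound for bounded summands. Third, in Section \ref{sec4}, we show that the exponent is exact up to a factor $1+o(1)$. For $p<\infty$ this holds for every fixed bounded marginal law. It also holds, in the worst case, when the variance tends to zero and the semi-norm of $h$ tends to infinity. We know of no earlier result that identifies the constant in the exponent under this condition. The proofs are given in the appendix.

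\section{$\Cp$-mixing processes}\label{sec2}

Let $(Z_i)_{i\ge1}$ take values in a measurable space $\mathbf Z$. Put $\mathcal M_i=\sigma(Z_1,\dots,Z_i)$, let $\mathcal M_i$ be trivial for $i\le0$, and write $E_i=E[\,\cdot\mid\mathcal M_i]$. Given a semi-norm $|\cdot|_{SN}$, let $\mathcal F$ be the space of measurable $f:\mathbf Z\to\mathbb R$ for which $\|f\|=\|f\|_\infty+|f|_{SN}$ is finite.

\begin{defn}
Let $p\in[1,\infty]$ and $b,\gamma>0$. The process is geometrically $\Cp$-mixing of order $(b,\gamma)$ if
\begin{equation}\label{mix}
\big\|E_if(Z_{i+k})-Ef(Z_{i+k})\big\|_p\le e^{-bk^\gamma}\|f\|\qquad\text{for all } i,k\ge1,\ f\in\mathcal F .
\end{equation}
\end{defn}

By duality, \eqref{mix} is the covariance inequality in Definition 2.1 of \citet{YD}. Their base $\nu$ has been absorbed into $b$. The condition becomes stronger as $p$ increases. The standard semi-norms are the zero, $C^1$, H\"older (including Lipschitz) and total variation semi-norms.

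Our upper bounds use \eqref{mix} only for $i+k\le n$, and they do not require stationarity. They can therefore be applied to a finite orbit of a dynamical system, read backwards.

\section{Exponential Inequalities}\label{sec3}

Throughout this section, \eqref{mix} holds and the measurable function $h$ may depend on $n$. We put $X_i=h(Z_i)$ and $S_q=X_1+\dots+X_q$, and we assume that, for some $\sigma>0$,
\begin{equation}\label{var}
EX_i=0\quad(1\le i\le n),\qquad \frac1n\sum_{i=1}^nEX_i^2\le\sigma^2 .
\end{equation}
We work under either of two assumptions.

\begin{assumption}\label{asB}
We have $\|h\|_\infty\le A$, $|h|_{SN}\le B$, and $|e^{\lambda h}|_{SN}\le\|e^{\lambda h}\|_\infty|\lambda h|_{SN}$ for all $\lambda\in\mathbb R$. In this case we put $K=1+B/A$.
\end{assumption}

\begin{assumption}\label{asM}
We have $p<\infty$ and $E|X_i|^k\le\frac12k!A^{k-2}EX_i^2$ for all $k\ge3$ and $i\le n$. Moreover, for some $K\ge1$ and $\eta\ge0$,
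\[
|\cos(sh/A)|_{SN}\vee|\sin(sh/A)|_{SN}\le(K-1)|s|^\eta\qquad(s\in\mathbb R).
\]
\end{assumption}

The first assumption is the one used for Theorem 3.2 of \citet{YD}. The second consists of the moment and semi-norm conditions of their Theorem 3.6, and it allows $h$ to be unbounded. For the standard semi-norms, the bounds on the exponential and trigonometric functions hold automatically, with $\eta=1$ and $K=1+|h|_{SN}/A$.

The cost of dependence is measured by
\begin{equation}\label{G}
\Lambda=\log K+\frac{2}{p\wedge2}\log_+\frac A\sigma,\qquad
\ell_\Lambda(s)=\Big(\frac{\Lambda+s/p}{b}\Big)^{1/\gamma},\qquad
G_\Lambda(u)=\int_0^u\ell_\Lambda(s)\,ds,
\end{equation}
where $s/\infty=0$. Roughly, $\ell_\Lambda(s)$ is the number of steps for which the process can remain predictable on an event of probability $e^{-s}$.

\subsection{A Bernstein inequality}\label{sec31}

\begin{theo}\label{Th1}
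Suppose that Assumption \ref{asB} or Assumption \ref{asM} holds. For every $\varepsilon\in(0,1]$ there is a constant $c$, depending only on $\varepsilon,p,b,\gamma$ and $\eta$, with the following property. For all $n\ge1$ and $u>0$,
\begin{equation}\label{bern}
\PP\Big(\max_{q\le n}|S_q|\ge\sigma\sqrt{2ny}+ay\Big)\le c\,e^{-u},\qquad y=(1+\varepsilon)\,G_{\Lambda+c}(u).
\end{equation}
Here $a=A/3$ under Assumption \ref{asB} and $a=cA$ under Assumption \ref{asM}. In particular, for $t>0$,
\begin{equation}\label{bernt}
\PP(|S_n|\ge nt)\le c\,e^{-u}\qquad\text{whenever}\qquad\frac{nt^2}{2(\sigma^2+at)}\ge(1+\varepsilon)\,G_{\Lambda+c}(u).
\end{equation}
\end{theo}

For example, if $p=\gamma=1$ and $\Lambda'=\Lambda+c$, then \eqref{bernt} reads
\[
\PP(|S_n|\ge nt)\le c\,\exp\bigg(\Lambda'-\sqrt{\Lambda'^2+\frac{b\,nt^2}{(1+\varepsilon)(\sigma^2+at)}}\,\bigg).
\]

We compare the case $p=1$ with Theorem 3.6 of \citet{YD}. First, their Cram\'er-type Assumption 3.5 is not needed, so lattice-valued summands are covered. Second, there is no remainder of order $n^{1-\delta}$, and the bound keeps decreasing below every power of $n$. Third, neither a growth condition on $|h|_{SN}$ nor a minimal sample size is imposed. Fourth, the loss $(\log n)^{1/\gamma}$ is replaced by a quantity of order $(\Lambda+u)^{1/\gamma}$ for $u\ge1$. Their inequality follows, up to constants, by taking $u\le\delta\log n$ and enlarging $\sigma$ to $\sigma\vee(A/n)$, since then $\Lambda=O(\log n)$.

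For $p=\infty$ and $\sigma\le A$, inequality \eqref{bernt} gives
\[
\PP(|S_n|\ge nt)\le c\,\exp\bigg(-\frac{nt^2}{2(1+\varepsilon)\big(b^{-1}(\log\frac{A+B}{\sigma}+c)\big)^{1/\gamma}(\sigma^2+At/3)}\bigg).
\]
The denominator in Theorem 3.2 of \citet{YD} is $4(b^{-1}\omega\log n)^{1/\gamma}(\sigma^2+At)$. Their condition on $n$ implies $\log\frac{A+B}\sigma\le\omega\log n$ as soon as $\sigma\ge A/n$. For a fixed function $h$, the logarithm of $n$ disappears.

All parts of \eqref{G} matter in kernel smoothing. For a Lipschitz kernel on $\mathbb R^D$ with bandwidth $\tau$ and the Lipschitz semi-norm, one typically has $K\asymp\tau^{-1}$ and $\sigma^2\asymp\tau^D$. Then $\Lambda=(1+D/(p\wedge2))\log(1/\tau)+O(1)$. If $\tau$ is a negative power of $n$, this has the same order as the values $u\asymp\log n$ used in union bounds.

\subsection{A Chernoff inequality}\label{sec32}

For a bounded centered random variable $\xi$, write $\psi(\lambda)=\log Ee^{\lambda\xi}$, and let $I(t)=\sup_{\lambda}\{\lambda t-\psi(\lambda)\}$ be its Cram\'er transform.

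\begin{theo}\label{Th2}
Suppose that Assumption \ref{asB} holds. Let $\xi$ be centered, with $|\xi|\le A$, $E\xi^2=\sigma^2$ and
\[
\frac1n\sum_{i=1}^n\log Ee^{\lambda X_i}\le\psi(\lambda)\qquad(\lambda\ge0).
\]
For every $\varepsilon\in(0,1]$ and $R\ge1$ there is a constant $c$, depending only on $\varepsilon,R,p,b,\gamma$, such that for all $n\ge1$, $u>0$ and $0<t\le\psi'(R/A)$,
\[
\PP\Big(\max_{q\le n}S_q\ge nt\Big)\le c\,e^{-u}\qquad\text{whenever}\qquad nI(t)\ge(1+\varepsilon)\,G_{\Lambda+c}(u).
\]
\end{theo}

For identically distributed observations one can take $\xi=X_1$.

\section{Exact Exponents}\label{sec4}

We first keep the function and the marginal law fixed. The following analogue of Cram\'er's theorem holds on every space $\mathbf Z$.

\begin{theo}\label{Th3}
Let $p<\infty$, let $\mu$ be a probability measure on $\mathbf Z$, and let $h$ satisfy Assumption \ref{asB}, with $\int h\,d\mu=0<\int h^2d\mu$. Let $I$ be the Cram\'er transform of $h$ under $\mu$. Suppose that $t_n>0$, $nt_n^2\to\infty$ and $\sup_nt_n<\operatorname{ess\,sup}_\mu h$. Then
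\begin{equation}\label{cramer}
\log\sup\PP(S_n\ge nt_n)\sim-(pb)^{\frac1{1+\gamma}}\Big(\frac{1+\gamma}{\gamma}\,nI(t_n)\Big)^{\frac\gamma{1+\gamma}},
\end{equation}
where the supremum is over all stationary processes with marginal law $\mu$ that satisfy \eqref{mix}. If $t_n$ is constant, a single process in this class attains \eqref{cramer}.
\end{theo}

The power $\gamma/(1+\gamma)$ already appears in the upper bound of \citet{AF19}. Theorem \ref{Th3} supplies the constant, the dependence on $p$ and on the marginal law, and the matching lower bound.

The constant is not reached by the usual arguments with one lag $L$. To see this informally, take $p=b=\gamma=1$ and put $y=nI(t)$. Balancing $e^{-y/L}$ against $e^{-L}$ gives an upper bound with exponent $\sqrt y$. A process that, with probability $e^{-L}$, repeats each value $L$ times gives a lower bound with exponent $2\sqrt y$. The true exponent is $\sqrt{2y}$. In both of our proofs, the lag grows while the deviation builds up.

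Next we let $h$ depend on $n$, in order to show that $\Lambda$ is also exact. We normalize $A=1$ and recall the function of \citet{H63},
\[
H_\sigma(t)=\frac{\sigma^2+t}{1+\sigma^2}\log\Big(1+\frac t{\sigma^2}\Big)+\frac{1-t}{1+\sigma^2}\log(1-t),\qquad0<t<1 .
\]

\begin{theo}\label{Th4}
Let $\mathbf Z=\mathbb R$ carry the Lipschitz semi-norm, and let $p\in[1,\infty]$. Let $B_n\ge1$, $0<\sigma_n\le1$ and $0<t_n<1$. Define $\Lambda_n$ by \eqref{G} with $A=1$, $K=1+B_n$ and $\sigma=\sigma_n$, and define $u_n$ by
\[
G_{\Lambda_n}(u_n)=nH_{\sigma_n}(t_n).
\]
Assume that $u_n\to\infty$ and, if $p=\infty$, that $\Lambda_n\to\infty$. Assume also that
\begin{itemize}
\item[(i)] $t_n=o(\sigma_n^2)$, or
\item[(ii)] $p\le2$, $t_n=O(\sigma_n^2)$ and $\sup_nt_n<1$.
\end{itemize}
Then $\log\sup\PP(S_n\ge nt_n)\sim-u_n$. The supremum is over all stationary processes satisfying \eqref{mix} and all $h$ with $\|h\|_\infty\le1$, $|h|_{SN}\le B_n$, $Eh(Z_1)=0$ and $Eh^2(Z_1)\le\sigma_n^2$.
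\end{theo}

In case (i) we have $H_{\sigma_n}(t_n)\sim t_n^2/(2\sigma_n^2)$. Thus the leading term $\sigma\sqrt{2nG_\Lambda(u)}$ of \eqref{bern} is exact for every $p$, including the change in $\Lambda$ at $p=2$. For $p<\infty$ the functions in Theorem \ref{Th4} also satisfy Assumption \ref{asM}, so the same is true under that assumption. In case (ii), with $\sigma_n\to0$ and $t_n=x\sigma_n^2$, the ratio $H_{\sigma_n}(t_n)/\sigma_n^2$ tends to $(1+x)\log(1+x)-x=x^2/2-x^3/6+O(x^4)$. Hence, for $p\le2$, the constant $1/3$ in Theorem \ref{Th1} cannot be lowered either.

\section{Conclusions and Discussion}

Under geometric $\Cp$-mixing, the inequalities of Bernstein and Chernoff remain valid once the confidence parameter $u$ is replaced by $(1+\varepsilon)G_{\Lambda+c}(u)$. This substitution is asymptotically exact in the ranges described in Section \ref{sec4}.

Some questions are not settled here. We have not computed the constant $c$. For $p=\infty$ and bounded $\Lambda$, we do not identify the leading constant. For $p>2$ and vanishing variance, we claim exactness only when $At=o(\sigma^2)$. Algebraic rates are not considered. Finally, the lower bounds describe the worst case under \eqref{mix}, and a particular model may concentrate much better.

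\appendix
\section{Proof of Main Results}

Replacing $h$ by $h/A$, we assume $A=1$. Three ingredients of the upper bound are classical. Averaging over residue classes goes back to \citet{H63}, and \citet{J09} combined it with conditioning at a fixed lag. The telescoping of conditional expectations is the mixingale method of \citet{Mc75}. The recursion over levels is in the spirit of the good-$\lambda$ inequalities of \citet{B73}. The additional idea is to use a different lag at each level.

We begin with some elementary facts. The function $G_\Lambda$ is convex and vanishes at $0$. Since $(s/u)^{1/\gamma}\ell_\Lambda(u)\le\ell_\Lambda(s)\le\ell_\Lambda(u)$ for $s\le u$, we have
\begin{equation}\label{A1}
G_\Lambda(u)\le u\,\ell_\Lambda(u)\le(1+1/\gamma)\,G_\Lambda(u).
\end{equation}
Consequently, the left and right Riemann sums of $G_\Lambda(u)$ with $J$ equal steps have relative error at most $(1+1/\gamma)/J$. If $\Lambda+u/p\to\infty$ and $v\in\mathbb R$ is fixed, the uniform continuity of $x^{1/\gamma}$ on $[0,2]$ gives
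\begin{equation}\label{A2}
\sup_{0\le s\le u}\Big|\big((\Lambda+v+s/p)_+/b\big)^{1/\gamma}-\ell_\Lambda(s)\Big|=o(\ell_\Lambda(u)).
\end{equation}
In particular, $G_{\Lambda+c}(u)\sim G_\Lambda(u)$ in this situation.

Let $\xi$ be centered, with $|\xi|\le1$ and variance $\sigma_0^2>0$. Then $|\psi'''|\le2\psi''$, so $e^{-2\lambda}\le\psi''(\lambda)/\sigma_0^2\le e^{2\lambda}$ for $\lambda\ge0$. For $0<\lambda\le R$ and $t=\psi'(\lambda)$, it follows that
\begin{equation}\label{A3}
t\asymp\lambda\sigma_0^2,\qquad I(t)=\int_0^\lambda x\psi''(x)\,dx\asymp\lambda^2\sigma_0^2\asymp\lambda t\asymp t^2/\sigma_0^2,
\end{equation}
with constants depending only on $R$.

\subsection{Upper bounds}

For $\lambda>0$ put
\[
\psi_i=\log Ee^{\lambda X_i}\ge0,\qquad w_i=\lambda X_i-\psi_i,\qquad W_q=\sum_{i\le q}w_i,\qquad Y_i=e^{w_i}-1 .
\]
Then $EY_i=0$. We also write $\beta=(p\wedge2)/2\in[1/2,1]$ and $\theta_k=Ke^{-bk^\gamma}$.

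Under Assumption \ref{asM}, $(EX_i^2)^{3/2}\le E|X_i|^3\le3EX_i^2$, and so $EX_i^2\le9$. With $g(x)=e^{x/2}-1-x/2$, the power series then gives
\begin{equation}\label{A4}
Eg(|X_i|)\le EX_i^2/4,\qquad Ee^{|X_i|/2}\le5 .
\end{equation}

\begin{lem}\label{L1}
Let $\rho\in(0,1)$ and $R\ge1$. Suppose that $\lambda\le R$ under Assumption \ref{asB}, or that $\lambda\le\delta_0=(1-\rho)/(9(p\vee2))$ under Assumption \ref{asM}. If $k\ge1$ and $\theta_k\le1$, then
\[
\|E_{i-k}Y_i\|_{p\vee2}\le c\,\lambda\,\theta_k^{\rho\beta},
\]
where $c$ depends only on $\rho,R,p,\eta$.
\end{lem}

\noindent\textbf{Proof.}
Put $r=p\vee2$ and $\varphi(x)=(e^{\lambda x}-1)/\lambda$. For a function $\phi$, write $D\phi=E_{i-k}\phi(X_i)-E\phi(X_i)$. Then $|E_{i-k}Y_i|\le\lambda|D\varphi|$. We will use the interpolation inequality $\|V\|_r\le\|V\|_p^\beta\|V\|_\infty^{1-\beta}$.

Under Assumption \ref{asB}, the case $\lambda=0$ of that assumption shows that $|1|_{SN}=0$. Hence $\|\varphi\circ h\|_\infty\le e^R$ and $\|\varphi\circ h\|\le e^RK$. By \eqref{mix} and interpolation, $\|D\varphi\|_r\le2e^R\theta_k^\beta$, which suffices.

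Now let Assumption \ref{asM} hold. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put
\[
T=1+4p\log(1/\theta_k),\qquad\varphi_T(x)=\varphi(x)\chi(x/T),\qquad d=\lceil\eta\rceil+2 .
\]
The function $\varphi_T$ and its first $d$ derivatives are supported in $[-2T,2T]$ and bounded by $cTe^{2\delta_0T}$. Its Fourier transform at $s$ is therefore bounded by $cT^2e^{2\delta_0T}(1+|s|)^{-d}$. Moreover, $\|\cos(sh)\|$ and $\|\sin(sh)\|$ are at most $K(1+|s|^\eta)$. Fourier inversion, Minkowski's integral inequality and \eqref{mix} give $\|D\varphi_T\|_p\le cT^2e^{2\delta_0T}\theta_k$. By interpolation, and since $p/r=\beta$,
\[
\|D\varphi_T\|_r\le cT^2e^{2\delta_0T}\theta_k^\beta\le c\,\theta_k^{\beta-9p\delta_0}=c\,\theta_k^{\rho\beta}.
\]
Finally, $|\varphi(x)|^r\le|x|^re^{|x|/9}\le ce^{|x|/4}$. Thus \eqref{A4} yields $\|D(\varphi-\varphi_T)\|_r\le ce^{-T/(4r)}\le c\,\theta_k^\beta$. \hfill$\Box$

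\medskip
For an integer $L\ge1$ and $\kappa>0$, we define two exceptional events. In both, $\Delta$ ranges over the intervals of $\{1,\dots,n\}$:
\[
\mathcal B_L'=\Big\{\max_\Delta\sum_{i\in\Delta}E_{i-L}Y_i>\kappa L\Big\},\qquad
\mathcal B_L''=\Big\{\max_{|\Delta|\le L}\sum_{i\in\Delta}|w_i|>\kappa L\Big\}.
\]

\begin{lem}\label{L2}
Let $F(x)=\PP(\max_{0\le q\le n}W_q\ge x)$. For all $x\ge0$ and $z>0$,
\[
F\big(x+(z+3\kappa)L\big)\le e^{-z}F(x)+\PP(\mathcal B_L')+\PP(\mathcal B_L'').
\]
\end{lem}

\noindent\textbf{Proof.}
Let $\tau\le\tau'$ be the first times $q\in\{0,\dots,n\}$ at which $W_q\ge x$ and $W_q\ge x+(z+3\kappa)L$, respectively. They equal $\infty$ if there is no such time. Put
\[
v_i=\mathbf 1\{\tau\le i-L<\tau'\}\,\big(w_i-E_{i-L}Y_i\big),\qquad V=\sum_{i=1}^nv_i .
\]
The indicator is $\mathcal M_{i-L}$-measurable, and $E_{i-L}e^{w_i}=1+E_{i-L}Y_i$. Hence $E_{i-L}e^{v_i}\le1$. By successive conditioning, the sum $V_m$ of the $v_i$ over the residue class $m$ modulo $L$ satisfies $Ee^{V_m}\le1$. Convexity gives $Ee^{V/L}\le1$. Since $V=0$ on $\{\tau=\infty\}$, we obtain
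\begin{equation}\label{A5}
E\big[e^{V/L}\mathbf 1\{\tau<\infty\}\big]\le\PP(\tau<\infty)=F(x).
\end{equation}

Suppose that $\tau'<\infty$ and that neither exceptional event occurs. The indicator equals one exactly for $q<i\le q'$, where $q=(\tau+L-1)\wedge n$ and $q'=(\tau'+L-1)\wedge n$. We have $W_{(\tau-1)_+}\le x$, and there are at most $L$ steps from $(\tau-1)_+$ to $q$. So $W_q\le x+\kappa L$. Similarly, $W_{q'}\ge W_{\tau'}-\kappa L\ge x+(z+2\kappa)L$. Therefore $V\ge W_{q'}-W_q-\kappa L\ge zL$. By \eqref{A5} and Markov's inequality, this has probability at most $e^{-z}F(x)$. \hfill$\Box$

\begin{prop}\label{P1}
Let $\varepsilon\in(0,1]$ and $R\ge1$. There are constants $c_1,c_2>0$ and $\delta\in(0,1)$, depending only on $\varepsilon,R,p,b,\gamma,\eta$, with the following property. Let $u>0$ and $y=(1+\varepsilon)G_{\Lambda+c_1}(u)$. Suppose that $\lambda\le R$ under Assumption \ref{asB}, or that $\lambda\le\delta$ under Assumption \ref{asM}. If $n\lambda^2\sigma^2\le Ry$, then $F(y)\le c_2e^{-u}$.
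\end{prop}

\noindent\textbf{Proof.}
\textbf{Step 1: (choice of the lags).} Fix an integer $J$ and $\rho\in(0,1)$ such that
\[
\Big(1+\frac3J\Big)\Big(\rho^{-2/\gamma}+\frac1J\Big)\Big(1+\frac{1+1/\gamma}J\Big)\le1+\varepsilon .
\]
Under Assumption \ref{asM}, put $\delta=\delta_0\wedge(16J^2)^{-1}$. The constant $c_1\ge bJ^\gamma$ will be chosen in Step 2. In this proof, $c$ denotes constants that depend only on $\varepsilon,R,p,b,\gamma,\eta$, and not on $c_1$. By increasing $c_2$, we may assume that $u$ exceeds any given constant of this kind.

Write $\ell=\ell_{\Lambda+c_1}$, so that $\ell\ge J$, and put
\[
z=u/J,\qquad\kappa=u/J^2,\qquad L_j=\big\lceil\rho^{-2/\gamma}\ell(jz)\big\rceil\quad(1\le j\le J).
\]
The bound on Riemann sums after \eqref{A1} gives
\begin{equation}\label{A6}
(z+3\kappa)\sum_{j=1}^JL_j\le y .
\end{equation}
Since $\ell(u)\le J^{1/\gamma}\ell(z)\le J^{1/\gamma}L_j$, we also have
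\begin{equation}\label{A7}
n\lambda^2\sigma^2\le2Ru\,\ell(u)\le c\,uL_j\qquad(1\le j\le J).
\end{equation}
In the next two steps we fix $j$ and write $L=L_j$.

\smallskip
\textbf{Step 2: (bound for $\mathcal B_L'$).} Let $r=p\vee2$ if $p<\infty$, and let $r=u$ if $p=\infty$. In both cases we may assume $2\le r\le u$. We have
\[
E_{i-L}Y_i=\sum_{k\ge L}d_{i,k},\qquad d_{i,k}=E_{i-k}Y_i-E_{i-k-1}Y_i,
\]
where only finitely many terms are nonzero. For fixed $k$, the $d_{i,k}$ are martingale differences in $i$. As $\theta_k\le1$ for $k\ge L$, Lemma \ref{L1} gives $\|d_{i,k}\|_r\le c\lambda\theta_k^{\rho\beta}$.

For $r\ge2$, martingale differences satisfy $\|\sum_id_i\|_r^2\le(r-1)\sum_i\|d_i\|_r^2$; see \citet{R09}. Together with Doob's inequality, this yields
\[
\Big\|\max_\Delta\Big|\sum_{i\in\Delta}E_{i-L}Y_i\Big|\,\Big\|_r
\le c\lambda\sqrt{rn}\sum_{k\ge L}\theta_k^{\rho\beta}
\le c\lambda\sqrt{rn}\,K^\beta e^{-\rho^2\beta bL^\gamma}.
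\]
Now $\rho^2bL^\gamma\ge\Lambda+c_1+jz/p$ and $K^\beta e^{-\beta\Lambda}=\sigma\wedge1$. By \eqref{A7}, $\lambda\sigma\sqrt{rn}\le c\kappa L$. Markov's inequality therefore gives
\[
\PP(\mathcal B_L')\le\big(c\,e^{-c_1/2}\big)^r\,e^{-r\beta jz/p}.
\]
Choose $c_1$ so large that $ce^{-c_1/2}\le e^{-1}$. If $p<\infty$, then $r\beta=p$. If $p=\infty$, then $r=u\ge jz$. In both cases $\PP(\mathcal B_L')\le e^{-jz}$.

\smallskip
\textbf{Step 3: (bound for $\mathcal B_L''$).} Under Assumption \ref{asB}, we have $|w_i|\le2R\le\kappa$ for large $u$, and the event is empty.

Under Assumption \ref{asM}, \eqref{A4} gives $\psi_i\le\log5\le\kappa/2$ for large $u$. Divide $\{1,\dots,n\}$ into consecutive blocks of length $L$, of which the last may be shorter. An interval of length at most $L$ meets at most two blocks. Hence, on $\mathcal B_L''$, some block satisfies $L^{-1}\sum|X_i|>x$, where $x=\kappa/(4\lambda)$. The function $g$ is convex and increasing on $[0,\infty)$, with $g(0)=0$ and $x^2e^{x/4}\le c\,g(x)$. The inequalities of Jensen and Markov, followed by \eqref{A4} and \eqref{A7}, show that for large $u$
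\[
\PP(\mathcal B_L'')\le\frac{n\sigma^2}{4L\,g(x)}\le c\,\frac{n\lambda^2\sigma^2}{L\kappa^2}\,e^{-\kappa/(16\delta)}\le\frac cu\,e^{-u}\le e^{-jz}.
\]

\textbf{Step 4: (iteration).} Put $x_0=0$ and $x_j=x_{j-1}+(z+3\kappa)L_j$. By Lemma \ref{L2} and the last two steps, $F(x_j)\le e^{-z}F(x_{j-1})+2e^{-jz}$. Induction gives $F(x_J)\le(2J+1)e^{-u}$, and $x_J\le y$ by \eqref{A6}. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{Th1}.}
Take $c_1,c_2,\delta$ and $y$ from Proposition \ref{P1} with $R=3$. Let $a=1/3$ under Assumption \ref{asB}, and $a=1/\delta$ under Assumption \ref{asM}. Expanding the exponential gives the usual estimate
\[
\sum_{i=1}^n\psi_i\le\frac{n\sigma^2\lambda^2}{2(1-a\lambda)}\qquad(0<\lambda<1/a).
\]
Put $\lambda_*=\sqrt{2y/(n\sigma^2)}$ and $\lambda=\lambda_*/(1+a\lambda_*)$. Then $\lambda<1/a$, $n\lambda^2\sigma^2\le2y$, and
\[
\frac y\lambda+\frac{n\sigma^2\lambda}{2(1-a\lambda)}=\sigma\sqrt{2ny}+ay .
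\]
Since every $\psi_i$ is nonnegative, $S_q\ge\sigma\sqrt{2ny}+ay$ implies $W_q\ge y$. Applying Proposition \ref{P1} to $h$ and to $-h$ proves \eqref{bern}, with $c=\max\{c_1,2c_2,1/\delta\}$.

Finally, put $v=\sigma^2/(\sigma^2+at)$. The condition in \eqref{bernt} gives $\sigma\sqrt{2ny}+ay\le nt(\sqrt v+(1-v)/2)\le nt$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{Th2}.}
Take $c_1,c_2$ and $y$ from Proposition \ref{P1}, with $2e^{2R}$ in place of $R$, and put $c=c_1\vee c_2$. After decreasing $t$, we may assume that $nI(t)=y$. Write $t=\psi'(\lambda)$ with $0<\lambda\le R$. The lower bound on $\psi''$ gives $n\lambda^2\sigma^2\le2e^{2R}y$. If $S_q\ge nt$, then $W_q\ge n(\lambda t-\psi(\lambda))=y$. Proposition \ref{P1} completes the proof. \hfill$\Box$

\subsection{Lower bounds}

\begin{prop}\label{P2}
Fix $R\ge1$ and $c_0\ge1$. Let the probability measure $\mu$, the function $h$, and the numbers $\Lambda\ge0$ and $\lambda\in(0,R]$ depend on $n$. Suppose that $|h|\le1$, $\int h\,d\mu=0$, $\sigma_0^2=\int h^2d\mu>0$, and
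\begin{equation}\label{A8}
\Big\|f-\int f\,d\mu\Big\|_{L^p(\mu)}\le c_0e^{-\Lambda}\|f\|\qquad(f\in\mathcal F).
\end{equation}
Let $\psi$ and $I$ belong to the law of $h$ under $\mu$, and put $t=\psi'(\lambda)$. Suppose that $G_\Lambda(u)=nI(t)$, where $u\to\infty$ and $\Lambda+u/p\to\infty$. Then for each $n$ there is a stationary process with marginal law $\mu$ that satisfies \eqref{mix}, such that $\PP(S_n\ge nt)\ge e^{-(1+o(1))u}$.
\end{prop}

\noindent\textbf{Proof.}
\textbf{Step 1: (parameters).} Fix $\delta\in(0,1/8]$, small in terms of $R$, and an integer $J\ge(1+1/\gamma)/\delta$. All estimates below are for large $n$. Put $z=u/J$, $t'=(1+4\delta)t$, and
\[
N=\Big\lfloor\frac{(1-\delta)z}{I(t)}\Big\rfloor,\qquad
L_j=1\vee\Big\lceil\big((\Lambda-\log c_0+jz/p)_+/b\big)^{1/\gamma}\Big\rceil,\qquad
n'=N\sum_{j=0}^{J-1}L_j .
\]
Since $I(t)\le R$, we have $N\to\infty$. By \eqref{A1} and \eqref{A2}, the ratio $z\sum_jL_j/G_\Lambda(u)$ lies between $1-\delta-o(1)$ and $1+o(1)$. Hence
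\begin{equation}\label{A9}
(1-2\delta)n\le n'\le(1-\delta/2)n,\qquad n't'\ge(1+\delta)nt .
\end{equation}

Let $\pi$ be the probability that the mean of $h$ over $N$ independent draws from $\mu$ is at least $t'$. We claim that
\begin{equation}\label{A10}
\tfrac12e^{-(1+c\delta)z}\le\pi\le e^{-z},
\end{equation}
where $c$ depends only on $R$. The upper bound follows from Chernoff's inequality, because $I(t')\ge(1+4\delta)I(t)$ by convexity.

For the lower bound, the estimates on $\psi''$ provide $\lambda'\in[\lambda,2\lambda]$ with $\psi'(\lambda')=(1+5\delta)t$. By \eqref{A3}, $Nt^2/\sigma_0^2\asymp z\to\infty$. Under the tilted law $e^{\lambda'h-\psi(\lambda')}d\mu$, Chebyshev's inequality therefore places the mean in $[t',(1+6\delta)t]$ with probability at least $1/2$. Undoing the tilt gives
\[
\pi\ge\tfrac12\exp\big\{-N\big((1+6\delta)\lambda't-\psi(\lambda')\big)\big\}\ge\tfrac12\exp\big\{-N\big(I(t)+12\delta\lambda t\big)\big\}.
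\]
Now \eqref{A3} proves \eqref{A10}.

\smallskip
\textbf{Step 2: (construction).} Let $(\zeta_m)_{m\in\mathbb Z}$ be independent with law $\mu$, and let $U$ be independent of them and uniform on $\{1,\dots,n'\}$. Divide $\mathbb Z$ into \emph{cycles} of length $n'$, one of which starts at $U$. Divide each cycle into consecutive \emph{stages} $j=0,\dots,J-1$ of lengths $NL_j$.

Each stage is either active or inactive. An active stage $j$ is divided into $N$ \emph{runs} of length $L_j$. An inactive stage is divided into runs of length one. Let $\alpha(i)$ be the first index of the run containing $i$, and set
\[
Z_i=\zeta_{\alpha(i)} .
\]
An active stage \emph{succeeds} if the mean of $h(Z_i)$ over that stage is at least $t'$. Stage $0$ of each cycle is active. Stage $j+1$ is active exactly when stage $j$ is active and succeeds.

Given $U$, the cycles are independent and identically distributed, and stage $j$ of a cycle is active with probability $\pi^j$. Since $U$ is uniform, the process is stationary.

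\smallskip
\textbf{Step 3: (marginal law and mixing).} Let $\mathcal G_i=\sigma(U,\zeta_m:m\le i)$, which contains $\mathcal M_i$. Whether a stage is active is decided before it starts. Thus $\{\alpha(i)=m\}\in\mathcal G_{m-1}$, and this event is independent of $\zeta_m$. It follows that $Z_i$ has law $\mu$. It also follows that, for $f\in\mathcal F$ and $\bar f=f-\int f\,d\mu$,
\[
E[\bar f(Z_{i+k})\mid\mathcal G_i]=\sum_{m\le i}\mathbf 1\{\alpha(i+k)=m\}\,\bar f(\zeta_m).
\]
The event $\{\alpha(i+k)\le i\}$ requires $i+k$ to lie in an active stage whose runs are longer than $k$. If no $L_j$ exceeds $k$, the conditional expectation vanishes. Otherwise, let $j$ be the smallest index with $L_j>k$. The event then has probability at most $\pi^j$, and $bk^\gamma\le\Lambda-\log c_0+jz/p$. By \eqref{A8} and \eqref{A10},
\[
\big\|E[\bar f(Z_{i+k})\mid\mathcal G_i]\big\|_p\le\pi^{j/p}\|\bar f\|_{L^p(\mu)}\le c_0e^{-\Lambda-jz/p}\|f\|\le e^{-bk^\gamma}\|f\|.
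\]
Conditioning on $\mathcal M_i$ proves \eqref{mix}.

\smallskip
\textbf{Step 4: (the deviation).} By \eqref{A9}, the cycle starting at $U$ lies in $\{1,\dots,n\}$ with probability at least $\delta/2$. Condition on such a value of $U$. With probability $\pi^J$ all stages of this cycle succeed, and then it contributes at least $n't'\ge(1+\delta)nt$ to $S_n$.

The rest of $S_n$ is independent of this cycle. It has the form $\sum_mN_mh(\zeta_m)$, where $N_m$ is $\mathcal G_{m-1}$-measurable, $0\le N_m\le L_{J-1}\le2\ell_\Lambda(u)$ and $\sum_mN_m\le n$. So it is centered, and by \eqref{A1} and \eqref{A3} its variance is at most
\[
2n\sigma_0^2\,\ell_\Lambda(u)=O\big(n^2\sigma_0^2I(t)/u\big)=o(n^2t^2).
\]
It therefore exceeds $-\delta nt$ with probability at least $1/2$. Altogether,
\[
\PP(S_n\ge nt)\ge\frac\delta4\,\pi^J\ge\delta\,2^{-J-2}e^{-(1+c\delta)u}.
\]
Letting $\delta$ tend to zero slowly enough finishes the proof. \hfill$\Box$

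\medskip
\noindent\textbf{Proof of Theorem \ref{Th3}.}
The right-hand side of \eqref{cramer} is $-u_n$, where $G_0(u_n)=nI(t_n)$. Since $\psi'$ increases to $\operatorname{ess\,sup}_\mu h$, there is an $R\ge1$ with $t_n\le\psi'(R)$ for all $n$. By \eqref{A3}, $u_n\to\infty$.

Let $0<\vartheta<1$, and choose $\varepsilon$ with $(1+\varepsilon)\vartheta<1$. Take $\sigma^2=\int h^2d\mu$, so that $\Lambda$ does not depend on $n$. Convexity and \eqref{A2} give, for large $n$,
\[
(1+\varepsilon)G_{\Lambda+c}(\vartheta u_n)\le(1+\varepsilon)\vartheta\,G_{\Lambda+c}(u_n)\le nI(t_n).
\]
Theorem \ref{Th2} with $\xi=X_1$ now bounds the supremum by $ce^{-\vartheta u_n}$. The lower bound is Proposition \ref{P2} with $\Lambda=0$ and $c_0=2$.

Suppose that $t_n$ is constant. Choose an index $m\ge1$ with probability $1/(m(m+1))$, and run the process constructed for sample size $m$. All components have the same marginal law. Conditioning on the index therefore shows that the mixture is stationary and satisfies \eqref{mix}. Since $\log n=o(u_n)$, the weights do not affect the exponent. \hfill$\Box$

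\medskip
\noindent\textbf{Proof of Theorem \ref{Th4}.}
We drop the index $n$. Let $\xi$ take the values $1$ and $-\sigma^2$ with probabilities $\sigma^2/(1+\sigma^2)$ and $1/(1+\sigma^2)$. It is centered, has variance $\sigma^2$, and its Cram\'er transform is $H_\sigma$. The solution of $\psi'(\lambda)=t$ is
\[
\lambda=\frac1{1+\sigma^2}\log\frac{1+t/\sigma^2}{1-t},
\]
which is bounded under (i) and under (ii).

By the lemma of \citet{B62}, every centered $X\le1$ with $EX^2\le\sigma^2$ satisfies $Ee^{sX}\le Ee^{s\xi}$ for all $s\ge0$. So Theorem \ref{Th2} applies with this $\xi$. As $G_{\Lambda+c}(u)\sim G_\Lambda(u)$, the upper bound follows as in the preceding proof.

For the lower bound, put $h(x)=(-1)\vee(Bx)\wedge1$. Let $\xi'=\xi$ if $p\le2$, and let $\xi'$ be uniform on $\{-\sigma,\sigma\}$ if $p>2$. In both cases $\|\xi'\|_p\le2\sigma^{2/(p\wedge2)}$. Let $\mu$ be the law of $\xi'/B$, so that $h$ has the law of $\xi'$ under $\mu$. Since $K\le2B$,
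\[
\Big\|f-\int f\,d\mu\Big\|_{L^p(\mu)}\le2\|f-f(0)\|_{L^p(\mu)}\le\frac{2\|\xi'\|_p}{B}\,|f|_{SN}\le8e^{-\Lambda}\|f\|.
\]
For $p\le2$, Proposition \ref{P2} gives the claim directly.

For $p>2$ we are in case (i). The tilting parameter of $\xi'$ at $t$ tends to zero, and its Cram\'er transform satisfies $I(t)\sim t^2/(2\sigma^2)\sim H_\sigma(t)$. Since $G_\Lambda^{-1}$ is increasing and concave and vanishes at $0$, we get $G_\Lambda^{-1}(nI(t))\sim u$. Proposition \ref{P2} again gives the claim. \hfill$\Box$

\end{document}
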